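\documentclass[11pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\tc}{\text{:}}

\title[Split probabilities with many histories]{Split probabilities under
the coalescent when a genome has many histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The probabilities of splits on gene trees, or concordance factors, are often
used to look for several histories within one genome. We study what they
reveal when incomplete lineage sorting is also present. Suppose that genes
fall into $r$ unknown classes, each following the multispecies coalescent on
its own rooted binary species tree with $n$ taxa. If
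$2\le r\le 2^{(n-27)/4}/n$, then for arbitrary topologies and generic
numerical parameters, no other mixture of at most $r$ classes has the same
split probabilities. The rooted topology, internal edge lengths and
proportion of every class are thus identifiable. We also prove that on a
binary species network of level $h$, with independent inheritance and any
parameter values, every split of probability greater than
$\frac12-\frac1{6(h+1)}$ is displayed by the network. This threshold is sharp
for every $h$.
\end{abstract}

\maketitle

\section{Introduction}

A large sample of gene trees is commonly summarized by the proportion of trees
containing each split. These proportions, known as \emph{concordance factors},
are now a routine part of phylogenomic analysis \cite{LH}. Baum \cite{Baum}
proposed using them to recognize both the dominant history of a genome and the
secondary histories left by reticulation. The difficulty is that incomplete
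lineage sorting gives every split positive probability, even when there is
only one history. Moreover, a table of split frequencies does not record which
splits occurred together on a gene.

For a single species tree, Allman, Degnan and Rhodes \cite{ADR} proved two
results on what such a table means under the multispecies coalescent. A split
with probability at least $1/3$ belongs to the species tree. Furthermore, for
generic edge lengths, split probabilities determine the \emph{rooted} topology
on five or more taxa, with a possible exception on six. In both results all
genes share one tree and one set of edge lengths in coalescent units.
Introgression violates the first assumption. Sex linkage and linked selection,
which change effective population size along a genome, violate the second.

We prove counterparts of both results for genomes with many histories. The
main one, Theorem \ref{thm:main}, concerns mixtures in which each class of
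genes has its own species tree. For generic parameters, split probabilities
determine all the rooted metric trees and their proportions, even when the
number of classes is exponential in the number of taxa. The topologies may be
equal, similar or unrelated. The theorem covers 2 classes on 50 taxa, 10
classes on 64 taxa, and more than 3000 classes on 100 taxa. Lineage sorting is
essential here, since without it three classes can already be unidentifiable
on arbitrarily many taxa.

The other, Theorem \ref{thm:network}, needs no genericity. On any binary
species network of level $h$, a split of probability greater than
$\frac12-\frac1{6(h+1)}$ lies on a tree displayed by the network, and no
smaller constant will do. Thus in large samples, majority-rule consensus
returns only displayed splits, however complex the network. It was known that
networks can favor quartets that they do not display \cite{SYA,Ane}, and for
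quartets on level-1 networks the value $5/12$ follows from \cite{Banos}. Our
bound applies to splits on any number of taxa and to every level.

\medskip

Mixtures of species trees were used to model hybridization in \cite{MK}.
Results on the identifiability of large mixtures have concerned site patterns
rather than gene trees. Rhodes and Sullivant \cite{RS}, and later Kagy and
Sullivant \cite{KS}, allow exponentially many classes provided the trees share
some deep splits, while Mossel and Roch \cite{MR} treat large random trees.
We know of no comparable theorem for the coalescent, even when the full gene
tree distribution is given. For a single class, that distribution determines
the rooted metric tree on five or more taxa \cite{ADR11}.

Two general ideas in our proof come from algebraic geometry. Uniqueness of a
decomposition can be deduced from a condition on first and second derivatives
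\cite{CO,COV,MM}, and rank conditions can be checked by degenerating to
monomials, as in \cite{Draisma}. We prove the forms that we need. The work
specific to the coalescent is to find enough monomials, including some that
detect the position of the root. We obtain them from products of contrasts
resembling the $f_4$-statistics of \cite{Patterson}.

\medskip

Section \ref{sec:notation} fixes notation. Section \ref{sec:basic} proves the
threshold for networks. It also gives a negative answer to the question in
\cite{ADR} of whether greedy consensus fails only in the anomaly zone. Section
\ref{sec:contrasts} finds the leading terms of exponentially many linear
combinations of split probabilities, and Section \ref{sec:ident} uses them to
identify mixtures. An argument about the edge lengths of one tree is deferred
to Appendix \ref{app:single}.

\section{Notation}\label{sec:notation}

Let $\X$ be a set of $n$ taxa, with one lineage sampled from each. A
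\emph{species tree} $(\psi,\lambda)$ is a rooted binary tree $\psi$ on $\X$
with lengths $\lambda_e>0$, in coalescent units, on its $n-2$ internal edges.
The one or two internal edges incident to the root are the \emph{root edges}.
The two clades immediately below the root are the \emph{root clades}.

For $\emptyset\ne S\subsetneq\X$, let $\PP(S)$ be the probability that the
unrooted gene tree displays the split $S|\overline S$. Let $P_\psi(\lambda)$
be the vector of these probabilities under the multispecies coalescent. We
include the trivial splits, whose entries are 1. Each entry is a polynomial in
the variables $X_e=\exp(-\lambda_e)$, so it also makes sense for lengths $0$
and $\infty$. A \emph{mixture of $r$ classes} has split probabilities
\[
\sum_{i=1}^r\alpha_iP_{\psi_i}(\lambda_i),\qquad
\alpha_i>0,\quad \sum_i\alpha_i=1,
\]
where each $\lambda_i$ is a separate vector of edge lengths. \emph{Generic}
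means outside a set of Lebesgue measure zero.

Suppose that $N=i+j$ lineages coalesce in one population, and let $u(i,j)$ be
the probability of a given split with sides of sizes $i,j\ge1$. The
probabilities of monophyly and reciprocal monophyly \cite{Rosenberg} give, by
inclusion--exclusion,
\begin{equation}\label{eq:u}
u(i,j)=\binom Ni^{-1}
\left(\frac{2N}{i(i+1)}+\frac{2N}{j(j+1)}-\frac2{N-1}\right).
\end{equation}
In particular $u(1,j)=1$. For $i,j\ge2$, conditioning on the first coalescence
gives
\begin{equation}\label{eq:rec}
\binom N2u(i,j)=\binom i2u(i-1,j)+\binom j2u(i,j-1).
\end{equation}

For distinct taxa $a,b$, let $t_{ab}$ be the total length of the internal
edges ancestral to both. The lineages entering the root population define a
partition of $\X$. As $\lambda\to0$, the probability of $k$ or more
coalescences below the root is $O(|\lambda|^k)$. A given partition $\pi$ into
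$m$ doubletons and $n-2m$ singletons has probability
\begin{equation}\label{eq:short}
\prod_{\{a,b\}\in\pi}t_{ab}+O(|\lambda|^{m+1}).
\end{equation}
Indeed, each pair must coalesce on its common ancestral edges, and the joint
density of the $m$ locations is $1+O(|\lambda|)$.

A \emph{species network} is a rooted binary phylogenetic network with edge
lengths and inheritance probabilities. At a hybrid node, lineages choose their
parent edges independently \cite{YDN}. Retaining one parent edge at each
hybrid node gives a \emph{displayed tree}, and a split is \emph{displayed} if
it lies on some displayed tree. A \emph{blob} is a maximal connected subgraph
without cut edges. Its cycle rank equals its number of hybrid nodes, and the
largest such number is the \emph{level} of the network.

\section{Frequent splits and basic observations}\label{sec:basic}

We run the coalescent on a network by visiting the nodes in a fixed order, with
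each node coming after its descendants. At a visit, the lineages waiting at
the node choose parent edges, undergo the coalescent in them, and then wait at
the upper endpoints. Between visits, the future depends only on the current
positions. Lineages waiting at one node are exchangeable, and any subset of
lineages evolves as it would in the absence of the others. Put
\[
\tau_h=\frac12-\frac1{6(h+1)}.
\]

\begin{lemma}\label{lem:quartet}
Start four lineages $x,y,c,d$ at nodes of a network of level at most $h$, with
$x$ and $y$ at the same node. Then the quartet $xc|yd$ has probability at most
$\tau_h$.
\end{lemma}

\begin{proof}
The quartets $xc|yd$ and $yc|xd$ are equally likely. It is therefore enough to
show that $xy|cd$ has probability at least $1/(3(h+1))$.

Give each of the four lineages its own independent choice of parent at every
hybrid node, and hence its own path to the root. Let a merged lineage use the
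choices of its first member in the order $c,d,x,y$. Let $H$ be the union of
the paths of $c$ and $d$, and let $v_x,v_y$ be the first nodes of $H$ on the
paths of $x,y$. Given $H$, these two nodes are independent and identically
distributed.

They take at most $h+1$ values. For suppose there are $j\ge2$ possible values.
The paths leading to them contain a tree whose leaves are these $j$ nodes and
whose other nodes and edges lie outside $H$. Since $H$ is connected, it also
contains a minimal tree joining the $j$ nodes. The union of the two trees is
connected, has no cut edge, and has cycle rank $j-1$. It lies in a blob, so
$j-1\le h$. By the Cauchy--Schwarz inequality, $\PP(v_x=v_y)\ge1/(h+1)$.

The event $v_x=v_y=v$ depends only on choices at proper descendants of $v$.
On this event, consider the process just before $v$ is visited. Neither $x$
nor $y$ has shared an edge with $c$ or $d$. If $x,y$ have coalesced, or $c,d$
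have, the quartet is $xy|cd$. Otherwise all four lineages are distinct and at
least three are waiting at $v$, so the three quartets are equally likely. In
either case $xy|cd$ has conditional probability at least $1/3$.
\end{proof}

On a tree, a split that is absent conflicts with some fixed quartet. On a
network we instead let the coalescent process select the quartet.

\begin{thm}\label{thm:network}
On a species network of level at most $h$, with any parameter values, every
split of probability greater than $\tau_h$ is displayed. For each $h\ge0$ this
fails if $\tau_h$ is replaced by a smaller number.
\end{thm}

\begin{proof}
Suppose that $S|\overline S$ is not displayed. Color the lineages from $S$ red
and the others blue. Stop just before the first visit to a node $v$ at which
both colors are waiting. This happens at the root at the latest. So far each
visited node has received at most one color, and all coalescences have been
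within colors.

We claim that at least two lineages of each color remain. Suppose instead that
there is only one red lineage, which reached $v$ along an edge $e$. At each
visited hybrid node that received lineages, retain a parent edge that one of
them used. Choose arbitrarily at the other hybrid nodes. The retained path
from a red leaf follows edges used by red lineages until it reaches an
unvisited node, so it passes through $e$. The path from a blue leaf meets only
nodes that received blue lineages until it reaches an unvisited node, and
after that only unvisited nodes. It therefore avoids the lower endpoint of
$e$. Hence $e$ induces $S|\overline S$ on a displayed tree, a contradiction.
The same argument applies to blue.

Now choose a red lineage $x$ and a blue lineage $y$ at $v$, another red lineage
$c$, and another blue lineage $d$. The gene tree can display $S|\overline S$
only if these form the quartet $xc|yd$. By Lemma \ref{lem:quartet}, this has
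conditional probability at most $\tau_h$.

For sharpness take taxa $a,b,c,d$, with $d$ a child of the root and $a,b$ a
cherry. Above the cherry place a chain of $h$ hybrid nodes that sends a lineage
to each of $h+1$ exits with equal probability. Attach the exits to successive
nodes on the path from $c$ to the root. This network has level $h$, and its
only displayed nontrivial split is $ab|cd$. Let the internal edges on the path
from $c$ become long, and the other internal edges short. In the limit, if $a$
and $b$ take different exits, then the one that joins the path lower coalesces
with $c$. If they take the same exit, all three quartets are equally likely.
Thus
\[
\PP(ac|bd)\longrightarrow\frac{h}{2(h+1)}+\frac1{3(h+1)}=\tau_h.\qedhere
\]
\end{proof}

Since $\tau_h<1/2$, the law of large numbers gives the following.

\begin{cor}
For independent gene trees from any species network, almost surely every split
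of the majority-rule consensus tree is displayed once the sample is large
enough.
\end{cor}

Greedy consensus accepts compatible splits in decreasing order of frequency,
with no threshold. It was asked in \cite[Section 3]{ADR} whether it can be
misleading only in the anomaly zone, where the most probable gene tree differs
from the species tree. A small example shows that it can also fail elsewhere.

\begin{prop}
There is a 6-taxon species tree whose unrooted topology is the unique most
probable unrooted gene tree, but for which greedy split consensus is
inconsistent.
\end{prop}

\begin{proof}
First consider rooted gene trees on
$(((a,b)\tc2\epsilon,c)\tc\epsilon,(d,e)\tc2\epsilon)$. At $\epsilon=0$, those
of the form $(((a',b'),c'),(d',e'))$ have probability $1/60$, and all others
have probability at most $1/90$. By \eqref{eq:short}, the former have
probability
\[
\tfrac1{60}\Big(1-\sum_{\{v,w\}}t_{vw}\Big)
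+\tfrac19t_{a'b'}+\tfrac1{18}t_{d'e'}+O(\epsilon^2).
\]
For small $\epsilon>0$ the matching tree is the unique maximizer. Clades of
sizes $2$, $4$ and $3$ have probabilities near $1/6$, $1/10$ and $1/12$,
respectively. Greedy consensus thus accepts two disjoint 2-clades and then
their union, which is not a clade of the species tree. Now add an outgroup and
let the edge above the other five taxa become long. Probabilities of unrooted
gene trees and splits converge to those of the rooted trees and clades above,
so the strict inequalities persist.
\end{proof}

We next record three limits on what can be true for mixtures.

\begin{ex}
Suppose there is no lineage sorting, so that all edge lengths are infinite and
$P_\psi$ is the indicator vector of the splits of $\psi$. Take distinct rooted
trees $L_1,L_2$ on part of $\X$, and $R_1,R_2$ on the rest. Then
\[
P_{(L_1,R_1)}+P_{(L_2,R_2)}=P_{(L_1,R_2)}+P_{(L_2,R_1)}.
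\]
Every mixture of the first three of these trees therefore has the same split
probabilities as a different mixture of at most three classes.

With finite lengths, genericity cannot be omitted. If $e$ is the edge above a
2-clade, then $P_\psi$ is affine in $X_e$. Two classes that differ only in
$\lambda_e$ thus mimic a single class.

Finally, counting parameters shows that generic identifiability fails when
$r(n-1)\ge2^{n-1}$. The number of identifiable classes is at most exponential
in $n$.
\end{ex}

\section{Linear contrasts of split probabilities}\label{sec:contrasts}

Fix $\psi$, and let $\mathcal F$ be the vector space of functions of $\lambda$
spanned by the entries of $P_\psi$. If $f$ is a function on subsets of $\X$
with $f(S)=f(\overline S)$, then
\[
P_f=\sum_{S|\overline S}f(S)\PP(S)\in\mathcal F
\]
is the expected sum of $f$ over the splits of the gene tree. Let $\chi_a(S)$
be $1$ if $a\in S$ and $-1$ otherwise. For disjoint ordered pairs of taxa
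$(a_k,c_k)$, set
\[
d_k=\tfrac12(\chi_{a_k}-\chi_{c_k}),\qquad
C_{kl}=t_{a_ka_l}-t_{a_kc_l}-t_{c_ka_l}+t_{c_kc_l}.
\]
Up to sign, $C_{kl}$ is the total length of the edges shared by the path from
$a_k$ to $c_k$ and the path from $a_l$ to $c_l$. For $2m$ pairs, put
\[
Q=\sum_M\ \prod_{\{k,l\}\in M}C_{kl},
\]
where $M$ runs over the perfect matchings of $\{1,\dots,2m\}$.

\subsection{Contrasts for unrooted edges}

The first expansion has the form of the Isserlis--Wick formula for Gaussian
moments.

\begin{lemma}\label{lem:wick}
Let $m\ge1$ and $f=d_1\cdots d_{2m}$. Then
$P_f=\kappa Q+O(|\lambda|^{m+1})$ for a constant $\kappa>0$.
\end{lemma}

\begin{proof}
For a partition $\pi$ of $\X$ define
\begin{equation}\label{eq:H}
H_f(\pi)=\frac12\sum_Sf(S)\,u(i_S,j_S).
\end{equation}
Here $S$ runs over the nonempty proper unions of blocks, and $i_S,j_S$ count
the blocks inside and outside $S$. Given that the lineages enter the root
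population as $\pi$, this is the expected contribution to $P_f$ of splits whose
sides are unions of blocks. Any other split of the gene tree has a side
properly contained in a block. Since $f(S)\neq0$ requires $|S|\ge2m$, such a
split contributes only if at least $2m\ge m+1$ coalescences occur below the
root. Hence
\[
P_f=\sum_\pi\PP(\pi)H_f(\pi)+O(|\lambda|^{m+1}).
\]

If $a_k$ and $c_k$ are both singletons in $\pi$, then exchanging them shows
that $H_f(\pi)=0$. After at most $m$ coalescences, at most $2m$ taxa lie in
larger blocks. We may therefore restrict to partitions consisting of singletons
and $m$ doubletons, where the doubletons use exactly one taxon of each pair.
Call these \emph{matched}, and let $s(\pi)=(-1)^\ell$ if $\ell$ of the $c_k$
lie in doubletons.

For a matched partition, $f(S)\ne0$ exactly when each doubleton is on the side
opposite to the two partners of its members. In that case $f(S)=s(\pi)$. So
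$H_f(\pi)=\kappa s(\pi)$, with $\kappa>0$ depending only on $m$ and $n$. By
\eqref{eq:short}, the sum of $s(\pi)\PP(\pi)$ over matched partitions is
$Q+O(|\lambda|^{m+1})$.
\end{proof}

\subsection{Contrasts for the root}

Let $V,W$ be the root clades, with $|V|\ge2$. Let $y,z$ be the lengths of the
edges above them, omitting $z$ if $|W|=1$. Write $\lambda^\circ$ for the other
edge lengths. The polynomials $Q$ involve the root edges only through $y+z$,
or not at all if $|W|=1$. We therefore need a second kind of contrast.

\begin{lemma}\label{lem:root}
Let $m\ge1$, and take disjoint pairs $(a_k,c_k)$ for $0\le k\le2m$ and a
further taxon $b$. Suppose that $a_0\in V$, $c_0\in W$, and each other pair
lies within a root clade. Form $Q$ from pairs $1,\dots,2m$, and suppose
$Q\neq0$. Then for $f=\chi_bd_0d_1\cdots d_{2m}$,
\[
P_f=Q(\lambda^\circ)\,G(y,z)+O(|\lambda^\circ|^{m+1}),
\]
where $G$ is analytic, $G(0)=0$, and $\partial_yG(0)\ne\partial_zG(0)$. If
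$|W|=1$, we read $\partial_zG$ as $0$.
\end{lemma}

\begin{proof}
Repeat the preceding proof, conditioning now on the partition $\pi$ formed by
coalescences in the non-root edges. For $k\ge1$, the singletons $a_k,c_k$ are
still exchangeable, because they lie in the same root clade. Up to
$O(|\lambda^\circ|^{m+1})$, only partitions matched with respect to pairs
$1,\dots,2m$ contribute. Those that can occur have every doubleton inside a
root clade, so they differ only by relabelings that preserve $V$ and $W$. Their
conditional contributions are thus $s(\pi)G(y,z)$ for a single analytic
function $G$. The $C_{kl}$ with $k,l\ge1$ do not involve root edges, and the
expansion follows.

Fix such a $\pi$ with $s(\pi)=1$. In it $a_0,c_0,b$ are singletons, so
$G(0)=H_f(\pi)=0$. To first order in $y$, at most one pair of blocks in $V$
merges on the edge above $V$. The two old blocks contribute nothing, since $f$
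vanishes on sets of size less than 3. Unless the merger involves $a_0$, the new
partition has $H_f=0$. Let $\pi_B$ be the partition obtained by merging $a_0$
with a block $B\ne\{a_0\},\{c_0\}$. Then
\[
\partial_yG(0)=\sum_{B\subset V}H_f(\pi_B),\qquad
\partial_zG(0)=-\sum_{B\subset W}H_f(\pi_B).
\]
The second formula holds because merging $B$ with $c_0$ instead of $a_0$
reverses the sign of $H_f$.

Assign the blocks other than $\{a_0\},\{c_0\}$ to the two sides of a split.
Let $g_{ij}$ be the sum of $\chi_bd_1\cdots d_{2m}$ over assignments with $i$
blocks in $S$ and $j$ outside. Each doubleton with its two partners contributes
a factor $pq(p+q)$ to the generating function, so
\[
\sum g_{ij}p^iq^j=(p-q)(pq)^m(p+q)^{n-3m-3}.
\]
Every nonzero $g_{ij}$ has $i,j\ge1$ and has the sign of $i-j$. Since $a_0$
joins one of these blocks and $c_0$ must be on the opposite side,
\eqref{eq:H} gives
\[
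\partial_yG(0)-\partial_zG(0)
=\frac12\sum g_{ij}\big(i\,u(i,j+1)-j\,u(i+1,j)\big).
\]
Let $N=i+j+1$, which is the same in all terms. By \eqref{eq:u},
\[
\omega(k):=\frac{u(k,N-k)}{(k-1)!\,(N-k-1)!}
=\frac2{N!}\left(\frac{N(N-k)}{k+1}+\frac{Nk}{N-k+1}
-\frac{k(N-k)}{N-1}\right).
\]
This function is strictly convex and symmetric about $N/2$. Therefore
\[
i\,u(i,j+1)-j\,u(i+1,j)=i!\,j!\,\big(\omega(i)-\omega(i+1)\big)
\]
has the sign of $j-i$. Every term with $g_{ij}\neq0$ is negative, and so the
sum is nonzero.
\end{proof}

\subsection{Initial monomials}

Put $\eta=1/(4n)$. Choose weights $w_e$, linearly independent over
$\mathbb Q$, in $[1-2\eta,1-\eta]$ for root edges and in $[1,1+\eta/n]$ for
other internal edges. Give the monomial $\lambda^\gamma$ weight
$w\cdot\gamma$. A monomial of degree less than $n$ is then lighter than every
monomial of larger degree. If it involves a root edge, it is also lighter than
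every monomial of the same degree that does not.

The \emph{initial exponent} of a nonzero function in $\mathcal F$ is that of
the lightest monomial in its Taylor series at $0$. For a subspace
$\mathcal F'$, let $\Gamma(\mathcal F')$ be its set of initial exponents.
Gaussian elimination shows that $|\Gamma(\mathcal F')|=\dim\mathcal F'$. Write
$\one_e$ for the exponent of $\lambda_e$, and set
\[
B_n=2^{(n-27)/4}.
\]

\begin{prop}\label{prop:many}
For every internal edge $e$, there are at least $B_n-1$ exponents $\gamma$ with
$\gamma_e=0$ such that both $\gamma$ and $\gamma+\one_e$ lie in
$\Gamma(\mathcal F)$.
\end{prop}

\begin{proof}
We may assume $n>27$. Repeatedly choose a lowest node having at least four
remaining leaves below it, and remove those leaves. This divides all but at
most three taxa into \emph{pieces} of size 4, 5 or 6, whose spanning subtrees
are edge-disjoint.

The unrooted tree induced on a piece of size $k$ has $k-3$ internal edges, each
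corresponding to a path in $\psi$. For any one of these paths, there are two
disjoint pairs of taxa in the piece for which $C_{kl}$ is the length of that
path. In each piece, either choose one such path or choose nothing, giving
$k-2$ options. Pairs from different pieces have $C_{kl}=0$. So if $m\ge1$
paths are chosen, $Q$ is the product of their lengths. By Lemma
\ref{lem:wick}, its initial exponent $\gamma$ lies in $\Gamma(\mathcal F)$. All
the paths are edge-disjoint, so different choices give different exponents.

Suppose first that $e$ is not a root edge. There are four directions leading
away from its endpoints. In each, walk without backtracking to a leaf. If the
walk uses an edge of the subtree of some piece, keep it in that subtree from
then on. Discard the at most four pieces used in this way. A piece whose
subtree contains $e$ is among them. The four leaves reached form two pairs
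whose paths share exactly $e$, and share no edge with a remaining piece. Adding
these pairs to any choice in the remaining pieces multiplies $Q$ by
$\lambda_e$. Thus $\gamma+\one_e\in\Gamma(\mathcal F)$.

If there are two root edges, apply the same construction to their union. Each
remaining piece then lies in a root clade, and Lemma \ref{lem:wick} gives a
function with lowest homogeneous part $(y+z)Q$. Use three of the four leaves as
$a_0,c_0,b$ in Lemma \ref{lem:root}. This gives a function with lowest
homogeneous part
\[
\big(y\,\partial_yG(0)+z\,\partial_zG(0)\big)Q+R(\lambda^\circ),
\]
where $R$ is zero or homogeneous of degree $m+1$. The two derivatives differ,
so linear combinations of these functions have lowest parts $yQ$ and $zQ$, up
to terms of the same degree not involving root edges. By the choice of weights,
$\gamma+\one_e\in\Gamma(\mathcal F)$ for both root edges.

If there is one root edge, let $W=\{c_0\}$, choose any $a_0,b$, and discard the
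pieces containing these three taxa. Lemma \ref{lem:root} alone then gives the
same conclusion.

In every case, the remaining pieces contain at least $n-27$ taxa and their
subtrees avoid $e$. Since $k-2\ge2^{k/4}$ for $k=4,5,6$, there are at least
$B_n-1$ nonempty choices.
\end{proof}

\section{Identifiability of mixtures from split probabilities}\label{sec:ident}

Let $T_\psi(\lambda)$ be the span of the vector $P_\psi(\lambda)$ and its
partial derivatives $\partial_eP_\psi(\lambda)$. For a vector $\xi$, write
$\partial_\xi=\sum_e\xi_e\partial_e$. The subspace $U$ below will represent all
the other classes of a mixture. Because it is arbitrary, no assumption on their
topologies will be needed.

\begin{prop}\label{prop:project}
Let $U$ be any subspace of the space of vectors indexed by splits, with
$\dim U\le B_n-3$. Then for generic $\lambda$:
\begin{enumerate}
\item $P_\psi$ and its $n-2$ partial derivatives are linearly independent
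modulo $U$;
\item if $\partial_\xi\partial_eP_\psi\in T_\psi(\lambda)+U$ for every $e$,
then $\xi=0$.
\end{enumerate}
\end{prop}

\begin{proof}
Applying the linear forms that vanish on $U$ to $P_\psi$ gives a subspace
$\mathcal F'\subseteq\mathcal F$ of codimension at most $B_n-3$. So
$\Gamma'=\Gamma(\mathcal F')$ omits at most $B_n-3$ elements of
$\Gamma(\mathcal F)$. For fixed $e$, the pairs $\{\gamma,\gamma+\one_e\}$ of
Proposition \ref{prop:many} are disjoint. At least two therefore survive:
\begin{equation}\label{eq:survive}
\gamma,\ \gamma+\one_e,\ \gamma',\ \gamma'+\one_e\in\Gamma',
\qquad\gamma\neq\gamma',\quad\gamma_e=\gamma'_e=0.
\end{equation}

Choose a basis $F=(F_\beta)_{\beta\in\Gamma'}$ of $\mathcal F'$ in which
$F_\beta$ has initial term $\lambda^\beta$. Statements (1) and (2) are
equivalent to the same statements for $F$ with $U=0$. Together they say that a
certain matrix, formed from $F$ and its first and second derivatives, has full
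column rank. By analyticity it suffices to verify this at one point.

Substitute $\lambda_e=\epsilon^{w_e}x_e$ and divide $F_\beta$ by
$\epsilon^{w\cdot\beta}$. These changes preserve (1) and (2). As
$\epsilon\to0$, the resulting functions converge to $x^\beta$, together with
their derivatives. Since full rank is an open condition, we need only treat
$(x^\beta)_{\beta\in\Gamma'}$ at $x=(1,\dots,1)$.

There the vector and its first derivatives are the functions $1$ and $\beta_e$
on $\Gamma'$. By \eqref{eq:survive}, an affine function vanishing on $\Gamma'$
has zero coefficient on each $\beta_e$. This proves (1). The hypothesis of (2)
says that $(\xi\cdot\beta)\beta_{e'}$ agrees on $\Gamma'$ with an affine
function, for every edge $e'$. Given $e$, take $\gamma,\gamma'$ as in
\eqref{eq:survive} and choose $e'$ with $\gamma_{e'}\ne\gamma'_{e'}$. The
increments of this function along the two pairs are $\xi_e\gamma_{e'}$ and
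$\xi_e\gamma'_{e'}$. They must be equal, so $\xi_e=0$.
\end{proof}

We also need a statement about one class. Its topological part comes from
\cite{ADR}. The proof is in Appendix \ref{app:single}.

\begin{prop}\label{prop:single}
Let $n\ge7$, and let $g$ be a diffeomorphism between nonempty open subsets of
$(0,\infty)^{n-2}$ with $P_{\psi'}\circ g=P_\psi$. Then $\psi'=\psi$ and $g$ is
the identity.
\end{prop}

We can now prove the main result.

\begin{thm}\label{thm:main}
Suppose that $r\ge2$ and
\[
(r-1)(n-1)+3\le2^{(n-27)/4},
\]
as holds when $2\le r\le2^{(n-27)/4}/n$. Let $\psi_1,\dots,\psi_r$ be any
rooted binary topologies on $n$ taxa, not necessarily distinct. For generic
weights and edge lengths, any mixture of at most $r$ species trees with split
probabilities $\sum_i\alpha_iP_{\psi_i}(\lambda_i)$ consists of the same
triples $(\alpha_i,\psi_i,\lambda_i)$, up to order. The competing mixture need
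not be generic, and may have edge lengths $0$ or $\infty$.
\end{thm}

\begin{proof}
Allow arbitrary positive weights. This changes nothing, since a trivial split
records their sum and the assertion is invariant under scaling. For a list
$\Psi$ of $r$ topologies, the map
\[
\Phi_\Psi(\alpha,\lambda)=\sum_i\alpha_iP_{\psi_i}(\lambda_i)
\]
has a domain of dimension $D=r(n-1)$. It is polynomial in the weights and the
variables $X_e$, so the sets below are semialgebraic in these coordinates.

Let $T=\sum_iT_{\psi_i}(\lambda_i)$. This is the image of the differential of
$\Phi_\Psi$, and it does not depend on $\alpha$. Call a parameter point
\emph{good} if $\dim T=D$ and, for each $i$, the only $\xi$ satisfying
$\partial_\xi\partial_eP_{\psi_i}(\lambda_i)\in T$ for all $e$ is $\xi=0$.
Apply Proposition \ref{prop:project} to class $i$ with
$U=\sum_{j\ne i}T_{\psi_j}(\lambda_j)$, whose dimension is at most
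$(r-1)(n-1)$. By Fubini's theorem, generic points are good, for every $\Psi$.

Suppose that the theorem fails on a set of dimension $D$. Consider all mixtures
that have fewer than $r$ classes, have a length $0$ or $\infty$, or are not
good. Their split probabilities form a set of dimension less than $D$. Its
preimage among the good points also has dimension less than $D$, since
$\Phi_\Psi$ is an immersion there, and we discard this preimage. There are
finitely many lists of topologies. A semialgebraic choice of competitor exists
and is analytic outside a set of smaller dimension \cite{BCR}. Hence there are
a list $\Psi'$ of length $r$, an open box of good points, and an analytic map
\[
g(\alpha,\lambda)=(\alpha',\lambda')
\]
from this box to good points, such that $\Phi_{\Psi'}\circ g=\Phi_\Psi$ and the
two mixtures never agree up to order. The chain rule shows that $dg$ is
invertible and that the two mixtures have the same space $T$. Write
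$P_i=P_{\psi_i}$ and $P'_j=P_{\psi'_j}$.

First vary one weight $\alpha_i$, keeping all other coordinates fixed. Then
$\partial_eP'_j(\lambda'_j)$ remains in the fixed space $T$. Differentiating
gives $\partial_\xi\partial_eP'_j\in T$ for all $e$, where
$\xi=\partial\lambda'_j/\partial\alpha_i$. Since the competing point is good,
$\xi=0$. Thus $\lambda'$ depends only on $\lambda$.

Next, differentiating $\Phi_{\Psi'}\circ g=\Phi_\Psi$ with respect to
$\alpha_i$ gives
\begin{equation}\label{eq:span}
P_i(\lambda_i)=\sum_jA_{ji}P'_j(\lambda'_j),\qquad
A_{ji}=\partial\alpha'_j/\partial\alpha_i.
\end{equation}
Since $dg$ is invertible and block triangular, both $A$ and
$\partial\lambda'/\partial\lambda$ are invertible. Differentiate
\eqref{eq:span} with respect to the edge lengths of a class $k\ne i$. The left
side gives zero. The vectors $P'_j$ and all their partial derivatives are
linearly independent, so
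\[
A_{ji}\,\frac{\partial\lambda'_j}{\partial\lambda_k}=0
\qquad\text{whenever }k\ne i.
\]
If row $j$ of $A$ had two nonzero entries, all derivatives of $\lambda'_j$
would vanish, which is impossible. So after shrinking the box and reordering
the classes, $A$ is diagonal and $\lambda'_i$ is a function of $\lambda_i$
alone, with invertible derivative.

The entry of \eqref{eq:span} for a trivial split now gives $A_{ii}=1$. By
Proposition \ref{prop:single}, $\psi'_i=\psi_i$ and $\lambda'_i=\lambda_i$.
Linear independence of the $P_i(\lambda_i)$ then gives $\alpha'=\alpha$,
contradicting the choice of $g$.
\end{proof}

\begin{cor}
Under the hypotheses of Theorem \ref{thm:main}, a generic mixture is determined
among mixtures of at most $r$ classes by its distribution of unrooted gene tree
topologies. If $r$ is known, least-squares fitting to the split frequencies of
independent gene trees estimates the mixture consistently.
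\end{cor}

\begin{proof}
Split probabilities are functions of the gene tree distribution. For the second
claim, fit over all lists of $r$ topologies, with weights in the closed simplex
and each $X_e\in[0,1]$. This parameter space is compact. Almost surely the
frequencies converge to the true probabilities, so every limit point of the
estimates has those probabilities. Theorem \ref{thm:main} shows that it is the
true mixture.
\end{proof}

We have not tried to optimize the bound on $r$, which gives nothing for fewer
than 50 taxa. Nor does the proof supply a sample size or an efficient
algorithm. Genericity refers to separate edge lengths in each class, so the
theorem does not address submodels that tie these lengths together, such as the
displayed trees of a network or a single tree rescaled by a factor for each
class.

\appendix
\section{Edge lengths of one species tree: proofs}\label{app:single}

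The \emph{depth} of a clade is the number of edges between the root and its
most recent common ancestor.

\begin{lemma}\label{lem:ratio}
Let $n\ge6$, and let $\{a,b\}$ be a 2-clade of $\psi$ of greatest depth. Let
$\mu$ be the vector of internal edge lengths other than the one above this
clade. The ratios of the probabilities of nontrivial splits separating $a$ from
$b$ depend only on $\mu$, and their differential is injective on a dense open
set.
\end{lemma}

\begin{proof}
Let $X$ be the variable of the edge above $\{a,b\}$. A nontrivial split
separating $a$ and $b$ can form only if they fail to coalesce on that edge. Its
probability is therefore $X$ times a positive function of $\mu$.

By analyticity it suffices to prove injectivity at $\lambda=0$. Take a vector
in the kernel, and let $t_{ce}$ now denote the corresponding sums of its
coordinates, which may have either sign. Write $t(S)$ for the sum over pairs in
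$S$. By \eqref{eq:short}, the logarithmic derivative of $\PP(S)$ is
$\ell(S)-t(\X)$, where
\[
\ell(S)=\frac{u(i-1,j)\,t(S)+u(i,j-1)\,t(\overline S)}{u(i,j)},
\qquad i=|S|,\quad j=n-i.
\]
Thus $\ell$ is constant on the splits in question. Put
$\mathcal Y=\X\smallsetminus\{a,b\}$, and $\rho_c=t_{ac}=t_{bc}$ for
$c\in\mathcal Y$. We will show that all $\rho_c$ and all $t_{ce}$ with
$c,e\in\mathcal Y$ vanish. These sums determine the vector, so this suffices.

For distinct $c,c',e,e'\in\mathcal Y$, the alternating sum of $\ell$ over
$\{a,c,e\}$, $\{a,c,e'\}$, $\{a,c',e'\}$, $\{a,c',e\}$ is a positive multiple
of $t_{ce}-t_{ce'}+t_{c'e'}-t_{c'e}$. These expressions all vanish, so
$t_{ce}=\beta_c+\beta_e$ for some numbers $\beta_c$. With $u_0=u(2,n-3)$, the
constancy of $\ell(\{a,c\})$ now says that
$(1-u_0)\rho_c-(n-4)u_0\beta_c$ is independent of $c$. Hence
\[
t_{ce}=\kappa(\rho_c+\rho_e)+\kappa_0,\qquad
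\kappa=\frac{1/u_0-1}{n-4},
\]
for some $\kappa_0$. A tree with $n-1$ leaves has at most $(n-1)/2$ cherries,
so $u_0\le1/(n-2)$ and $\kappa>1$.

Let $V$ be the root clade containing $a,b$, and $W$ the other. As $n\ge6$, the
depth of $\{a,b\}$ is at least 2, so $V\cap\mathcal Y\neq\emptyset$. For
$c\in W$ and $e\in V\cap\mathcal Y$ we have $\rho_c=t_{ce}=0$. It follows that
$\rho_e$ has a common value $\rho$ on $V\cap\mathcal Y$, and that
\[
t_{ce}=\kappa(\rho_c+\rho_e-\rho)\qquad\text{for all distinct }
c,e\in\mathcal Y.
\]
It remains to prove that $\rho=0$.

If the depth is at least 3, choose $e,e'\in V\cap\mathcal Y$ that branch from
different nodes of the path to $\{a,b\}$. Then $t_{ee'}=\rho$ by the structure
of the tree, while the last formula gives $t_{ee'}=\kappa\rho$. Hence $\rho=0$.

If the depth is 2, then $n\in\{6,7,8\}$ and $|V|\le4$. Thus
$\theta=(|V|-2)/(n-2)$ lies in $(0,1/2]$. The averages of $\rho_c$ and $t_{ce}$
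over $\mathcal Y$ are $\bar\rho=\theta\rho$ and
$\bar t=\kappa(2\theta-1)\rho$. By \eqref{eq:rec}, the average of $\ell$ over
$i$-element sets containing $a$ but not $b$ is
\[
\binom n2\bar t+L_i(\bar\rho-\bar t),\qquad
L_i=\frac{(i-1)u(i-1,j)+(j-1)u(i,j-1)}{u(i,j)}.
\]
From \eqref{eq:u}, the pairs $(L_2,L_3)$ for $n=6,7,8$ are
\[
\left(\tfrac{120}{11},\,10\right),\qquad
\left(\tfrac{2499}{185},\,\tfrac{280}{23}\right),\qquad
\left(\tfrac{1400}{87},\,\tfrac{18088}{1245}\right).
\]
In each case $L_2\ne L_3$, so $\bar\rho=\bar t$. Since
$\theta>0\ge\kappa(2\theta-1)$, again $\rho=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
By \cite[Theorem 5.10]{ADR}, for $n\ge7$ a rooted binary topology can be
recovered from its split probabilities whenever its edge lengths avoid a set of
measure zero. As $g$ is a diffeomorphism, we can choose $\lambda$ so that both
$\lambda$ and $g(\lambda)$ avoid the exceptional sets. Thus $\psi'=\psi$.

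We now show by induction on $n\ge5$ that $P_\psi\circ g=P_\psi$ forces $g$ to
be the identity. By continuity, it is enough to prove this on some open part of
each open subset of the domain, so we may shrink the domain freely.

For $n=5$ we use the formulas of \cite[Appendix A]{ADR}. Write
$s_{ab}=\PP(\{a,b\})$, and let $X,Y,Z$ be the variables for lengths $x,y,z$.
For $((((a,b)\tc x,c)\tc y,d)\tc z,e)$,
\[
s_{ab}-s_{ac}=1-X,\quad s_{ce}-s_{ae}=\tfrac13Y(1-X),\quad
s_{ae}=\tfrac16XY+\tfrac1{30}XY^3Z^6.
\]
For $(((a,b)\tc x,c)\tc y,(d,e)\tc z)$,
\[
s_{ab}-s_{ac}=1-X,\quad s_{ce}-s_{ae}=\tfrac13YZ(1-X),\quad
s_{ae}=\tfrac16XYZ+\tfrac1{30}XY^3Z.
\]
For $(((a,b)\tc x,(d,e)\tc y)\tc z,c)$,
\begin{gather*}
s_{ac}-s_{ce}=\tfrac13(X-Y),\qquad s_{ab}-s_{ae}=1-\tfrac13X(2+Y),\\
s_{ae}=\tfrac29XY-\tfrac1{45}XYZ^6.
\end{gather*}
Each system has at most one solution in $(0,1)^3$. In the last, this is because
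$X(2+Y)$ increases with $X$ when $X-Y$ is fixed.

For $n\ge6$, use the coordinates $(X,\mu)$ of Lemma \ref{lem:ratio} and write
$g(X,\mu)=(X',\mu')$. Shrink the domain to a box on which the differential in
that lemma is injective at $\mu'$. The ratios are the same at $\mu$ and $\mu'$,
so $\partial\mu'/\partial X=0$. Comparing the probability of any one separating
split then gives $X'=c(\mu)X$. Both sides of
\[
P_\psi(X,\mu)=P_\psi\big(c(\mu)X,\mu'(\mu)\big)
\]
are affine in $X$, so the equality extends to $X=0$. At $X=0$ the lineages
$a,b$ always coalesce, and we obtain equality of split probabilities for the
tree on $n-1$ taxa in which $\{a,b\}$ is replaced by a leaf. The map
$\mu\mapsto\mu'$ is a local diffeomorphism, since $dg$ is block triangular. By
induction $\mu'=\mu$, and then $c(\mu)=1$.
\end{proof}

\end{document}
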